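\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\td}{\tilde}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RVP}{\mathcal{R}_{\mathrm{VP}}}
\newcommand{\RSW}{\mathcal{R}_{\mathrm{SW}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}
\title{The Venkataramanan--Pradhan and Shayevitz--Wigger Regions Guarantee Exactly Half of the Capacity of the Broadcast Channel with Noiseless Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The single-letter rate regions of Venkataramanan and Pradhan and of Shayevitz and Wigger are compared with the capacity region of the two-receiver discrete memoryless broadcast channel with noiseless feedback from both receivers. Time sharing, which ignores the feedback, always achieves half of the capacity region. We show that the two regions have no better guarantee, however their finite auxiliary random variables are chosen. The examples are very noisy channels with binary input and binary outputs, on which feedback nearly doubles the sum capacity while the two regions increase it by a vanishing fraction. The guarantee remains exactly one half when the regions are applied to blocks of any fixed length, even with feedback inside the blocks. A second example shows a loss at high rates: on $m$ parallel copies of one fixed channel, both regions miss the sum capacity by more than $m/30$ bits. Hence the additive gap is unbounded, and regularizing the regions over product channels does not give the capacity region. The coding scheme for both examples uses feedback to steer a check sum of the two output sequences to the sum of the two messages.
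\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} a two-receiver discrete memoryless broadcast channel (BC), an input $X$ produces outputs $Y$ and $Z$ according to a law $P_{YZ|X}$. Both receivers want a common message of rate $R_0$, and receiver $i$ also wants a private message of rate $R_i$. We study noiseless feedback, where the transmitter learns both outputs after each channel use.

Such feedback is useless when the BC is physically degraded \cite{ElG78}, but it can enlarge the capacity region of other channels \cite{Dueck80,OL84,Kramer03,GLSW14}. Two general single-letter inner bounds were proposed independently by Venkataramanan and Pradhan (V-P) \cite{VP13} and by Shayevitz and Wigger (S-W) \cite{SW13}. Both send fresh data with Marton's code \cite{Marton79} and follow it with resolution information in the next block. The V-P scheme uses joint source-channel coding, and its auxiliary variables form a stationary Markov chain that can carry memory through arbitrarily many blocks. Both regions attain the private-message feedback capacity of a generalization of Dueck's channel. Wu and Wigger \cite{WW16} later gave related regions, which improve on the no-feedback capacity region for a large class of channels.

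In this paper we ask how much the V-P and S-W regions can lose. They contain the time-sharing region, so by the cut-set bound they lose at most a factor of two. We show that this factor cannot be reduced, even for channels in which every alphabet is binary.

The example is simple to describe. For small $\delta,p>0$, let $P_{YZ|X}$ be
\begin{equation}\label{eq:bin}
\begin{array}{c|cccc}
(y,z) & (0,0) & (0,1) & (1,0) & (1,1)\\ \hline
x=0 & \frac12+\delta & 0 & 0 & \frac12-\delta\\[2pt]
x=1 & \frac12-\delta-p & p & p & \frac12+\delta-p
\end{array}
\end{equation}
Each receiver sees a binary symmetric channel with crossover probability $\frac12-\delta$, whose capacity we call $c$. Without feedback the sum capacity is $c$. The two outputs almost always agree, and they can disagree only when $X=1$.

Suppose that $c\ll p$, and that the transmitter has a bit $M_i$ for receiver $i$. It uses a frame of length $L$, where $1/p\ll L\ll 1/c$. If $M_1\oplus M_2=0$, it sends zeros. Otherwise it sends ones until the feedback shows a disagreement, and zeros afterwards. With high probability, the parities $f$ and $g$ of the two output sequences then satisfy $f\oplus g=M_1\oplus M_2$. The single bit
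\[ M_1\oplus f=M_2\oplus g \]
now gives each receiver its own message. When many such bits are coded together, each takes about $1/c$ channel uses to broadcast, and the length of the frame is negligible in comparison. The sum rate is therefore close to $2c$. Most of the paper is devoted to showing that no choice of auxiliary variables lets the two regions imitate this scheme.

Our contributions, all for noiseless feedback from both receivers, are as follows.
\begin{itemize}
\item For suitable $\delta,p\to0$, the sum capacity of \eqref{eq:bin} is $(2-o(1))c$, while the V-P and S-W sum rates are $(1+o(1))c$. The same holds for the $k$-letter extensions of the regions for every fixed $k$, with feedback allowed among the $k$ letters. The fraction of the capacity region guaranteed by any one of these regions is thus exactly $\frac12$.
\item On $m$ parallel copies of a fixed channel with eight inputs, the sum capacity exceeds $1.993m$ bits, while both regions have sum rate below $1.959m$ bits. So neither region is within a constant number of bits of capacity, and neither becomes tight when it is regularized over product channels.
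\end{itemize}

We are not aware of an earlier determination of the worst-case loss of either region. For the BC without feedback, Huang, Liu and Liu \cite{HLL26} recently showed that Marton's region is not tight. Its regularization over product channels is nevertheless the capacity region. So is a stationary single-letter extension due to Salek and Smith \cite{SS26}, whose stationarity condition is related to the one in \cite{VP13}. Our results show that, with feedback, neither regularization over products nor the stationary memory of the V-P region is enough.

The coding scheme combines familiar ideas. One common message resolves both receivers, as in Dueck's example \cite{Dueck80}. A linear function of the difference of two sequences is obtained from linear functions of each, as in the code of K\"orner and Marton \cite{KM79}. The transmitter repeatedly corrects a residual error, as in the scheme of Schalkwijk and Kailath \cite{SK66}. Philosof and Zamir \cite{PZ09} used linear codes to exhibit a loss of a single-letter region for a multiple-access channel with states. Our upper bounds weigh what a description of one output reveals about the input against what it reveals about the noise. A similar tension underlies converses for the primitive relay channel \cite{Zhang88,WBO19}.

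\emph{Notation}: All random variables take finitely many values. Juxtaposition inside a mutual information denotes a tuple, and $Y^k=(Y_1,\dots,Y_k)$. Information is in bits except in Appendix \ref{app:rare}; $\log$ has base $2$ and $\ln$ is the natural logarithm. We write $h$ for the binary entropy function, $\KL$ for relative entropy, and $R_\Sigma=R_0+R_1+R_2$.

The upper bounds have two steps. First, for an arbitrary BC, we replace all the auxiliary variables of either region by just two, an input variable $F$ and a resolution variable $D$. The sum rate is controlled by a \emph{gain} and a \emph{cost} attached to this pair. The gain measures what $D$ tells receiver $2$ about $F$. The cost measures what $D$ tells the receivers that they do not need. Second, we show that on our channels an appreciable gain forces a large cost. The scheme above escapes this conclusion because a parity reveals that a disagreement has occurred in a long frame without revealing where.

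Section \ref{sec:problem} defines the regions and states the results. Section \ref{sec:scheme} gives the coding scheme, and Section \ref{sec:examples} applies it to the two examples. The theorems are proved in Section \ref{sec:proof}, with two lemmas deferred to the appendices. Section \ref{sec:conc} lists some open questions.

\section{Problem Statement and Main Results}\label{sec:problem}
A channel $P_{YZ|X}$ has finite alphabets $\mc X,\mc Y,\mc Z$ and is memoryless. The feedback signal is $S=(Y,Z)$. The input at time $t$ is a function of $S^{t-1}$ and of three independent uniform messages. Receiver $i$ decodes the common message and its private message from its own output sequence. The capacity region $\mc C$ is the closure of the set of triples $(R_0,R_1,R_2)$ achievable with vanishing average error probability.

We recall the two regions and display the constraints that we use. A tilde marks a variable of the previous block.

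\begin{defi}[V-P region]\label{def:vp}
Let $P=P_{ABCUV}P_{X|ABCUV}P_{YZ|X}$. Draw $(\td A,\td B,\td C,\td U,\td V,\td X,\td Y,\td Z)$ from $P$. Then draw $(A,B,C)$ from a kernel $Q_{ABC|\td A\td B\td C\td U\td V\td S}$, and finally draw $(U,V,X,Y,Z)$ from $P_{UVXYZ|ABC}$. The kernel is required to give $(A,B,C)$ the law $P_{ABC}$, so that both blocks have law $P$. The region $\RVP$ is the closed convex hull of the nonnegative triples that satisfy the six constraints of \cite[Theorem 1]{VP13} for some such $P$ and $Q$.
\end{defi}
The third and fifth of those constraints imply
\begin{equation}\label{eq:vp}
R_\Sigma\le\Theta_1+\Theta_3-\mc T,\qquad R_\Sigma\le\Theta_1+\Theta_2-\mc T,
\end{equation}
where
\begin{align*}
\Theta_1&=I(\td UAC;Y\td Y|\td A\td C)-I(\td V\td B\td S;AC|\td U\td A\td C),\\
\Theta_2&=I(\td VBC;Z\td Z|\td B\td C)-I(\td U\td A\td S;BC|\td V\td B\td C),\\
\Theta_3&=I(\td V;C|\td B\td C)+I(\td VB;Z\td Z|C\td B\td C)-I(\td U\td A\td SA;B|C\td V\td B\td C),\\
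\mc T&=H(U|AC)+H(V|BC)-H(UV|ABC).
\end{align*}

\begin{defi}[S-W region]
Let $X$ be a function of $(U,V,W)$, let $(Y,Z)$ be the channel outputs, and draw $(V_0,V_1,V_2)$ from an arbitrary kernel given $(U,V,W,S)$. The region $\RSW$ is the closed convex hull of the nonnegative triples that satisfy the constraints of \cite[Theorem 3]{SW13} for some such distribution.
\end{defi}
Those constraints imply
\begin{equation}\label{eq:sw}
R_\Sigma\le\Theta_1'+\Theta_3'-I(U;V|W),\qquad R_\Sigma\le\Theta_1'+\Theta_2',
\end{equation}
where
\begin{align*}
\Theta_1'&=I(UW;YV_1)-I(UVWS;V_0V_1|Y),\\
\Theta_2'&=I(VW;ZV_2)-I(UVWS;V_0V_2|Z),\\
\Theta_3'&=I(V;ZV_2|W)-I(UVWS;V_2|V_0Z).
\end{align*}
Apart from \eqref{eq:vp} and \eqref{eq:sw}, we use only the fact that both regions contain Marton's region \cite[Remark 2]{VP13}, \cite[Remark 1]{SW13}. No bound is placed on the sizes of the auxiliary alphabets.

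\begin{defi}[$k$-letter extension]
The $k$-letter channel has outputs $(Y^k,Z^k)$. Its input is a feedback strategy, that is, a list of maps $x_t:(\mc Y\times\mc Z)^{t-1}\to\mc X$, $1\le t\le k$, which is run on the original channel. We write $\RVP^{(k)}$ and $\RSW^{(k)}$ for the two regions of the $k$-letter channel, scaled by $1/k$.
\end{defi}

\begin{thm}\label{thm:half}
Assume noiseless feedback from both receivers.
\begin{enumerate}
\item[(a)] For every channel and every $k\ge1$, we have $\frac12\mc C\subseteq\RVP^{(k)}\cap\RSW^{(k)}$.
\item[(b)] For every $\e\in(0,1)$ and $k_0\ge1$, there is a binary channel of the form \eqref{eq:bin}, with $c=1-h(\frac12-\delta)>0$, such that
\[ \big(0,(1-\e)c,(1-\e)c\big)\in\mc C, \]
while for each $k\le k_0$ every triple in $\RVP^{(k)}\cup\RSW^{(k)}$ satisfies $R_\Sigma\le(1+\e)c$.
\end{enumerate}
Consequently, for each $k$, the largest $\alpha$ such that $\alpha\,\mc C\subseteq\RVP^{(k)}$ for all channels is $\frac12$. The same is true of $\RSW^{(k)}$.
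\end{thm}

The second channel has input $(X_0,X_1)\in\{0,1\}\times\{0,1,2,3\}$ and outputs
\begin{equation}\label{eq:mod}
Y=(X_0,\;N),\qquad Z=\big(X_0,\;(N+X_1+N')\bmod 2^{14}\big).
\end{equation}
Here $N$ is uniform on $\{0,\dots,2^{14}-1\}$, $N'$ is uniform on $\{0,1\}$, and the two are independent of each other and of the input.

\begin{thm}\label{thm:add}
For any $m\ge1$, consider $m$ independent parallel copies of \eqref{eq:mod} as one channel, with noiseless feedback from both receivers. Its sum capacity exceeds $1.993\,m$. Every triple in its regions $\RVP$ and $\RSW$ satisfies $R_\Sigma\le\frac{47}{24}\,m$. In particular, the gap exceeds $m/30$ bits.
\end{thm}
The proofs are in Section \ref{sec:proof}.

\emph{\textbf{Remarks}}:
\begin{enumerate}
\item The cut-set bound for \eqref{eq:bin} includes $R_0+R_i\le c$ for $i=1,2$. Since $(c,0,0)$ is achievable, Theorem \ref{thm:half}(b) determines $\mc C$ to within a factor $1-\e$. The two regions are within a factor $1+\e$ of the no-feedback capacity region $\{R_\Sigma\le c\}$.
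\item The channel in Theorem \ref{thm:half}(b) depends on $\e$ and $k_0$, and our estimates need $p$ and $c$ to be extremely small. Theorem \ref{thm:add} concerns one explicit channel and arbitrarily high rates, but gives a much smaller ratio. In that theorem the auxiliary variables may couple the $m$ copies arbitrarily, but there is no feedback within a single use of the product channel.
\item The sum capacity is at most $\log|\mc X|$, and the channel in Theorem \ref{thm:add} has $\log|\mc X|=3m$. So the worst-case additive loss of either region has order exactly $\log|\mc X|$ as $|\mc X|\to\infty$.
\end{enumerate}

\section{Coding Scheme}\label{sec:scheme}
The transmitter first uses feedback to force a relation between the two output sequences. It then sends one common message that converts this relation into two private messages.

\begin{defi}
A \emph{steering rule} of length $L$ over a finite abelian group $\mathbb G$ consists of a feedback strategy of length $L$ for each target $\mu\in\mathbb G$, a correction $J$ that is a function of $(\mu,Y^L,Z^L)$, and $\mathbb G$-valued maps $f,g$ that do not depend on $\mu$. Under the strategy for $\mu$, we require
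\[ f(Y^L)+g(Z^L,J)=\mu\quad\text{with probability one}. \]
We put $b=\log|\mathbb G|$ and evaluate $H(J)$ for uniform $\mu$.
\end{defi}

\begin{lem}\label{lem:scheme}
Suppose that a channel has a steering rule.
\begin{enumerate}
\item[(a)] If a common message can be sent at every rate below $c>0$ without feedback, then $(0,R,R)\in\mc C$ for
\[ R=\frac{b}{L+(b+H(J))/c}. \]
\item[(b)] If a noiseless one-bit link to both receivers is added in parallel, then $(0,R,R)$ is in the capacity region of the resulting channel for
\[ R=\frac{b}{\max\{L,\;b+H(J)\}}. \]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
\emph{Encoding}: Split each private message into $n$ independent uniform elements of $\mathbb G$. For each of the $n$ pairs $(M_1,M_2)$, run the rule in a separate frame with target $\mu=M_1+M_2$. From the feedback, the transmitter computes $J$ and $K=M_1-f(Y^L)$. The $n$ pairs $(K,J)$ are i.i.d., with entropy at most $b+H(J)$ each. For any $\e>0$, they can be compressed into $n(b+H(J)+\e)$ bits with error probability vanishing as $n\to\infty$. These bits are sent to both receivers.

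\emph{Decoding}: In each frame, receiver $1$ computes $f(Y^L)+K=M_1$. Receiver $2$ computes $g(Z^L,J)-K=\mu-M_1=M_2$.

\emph{Analysis}: For (a), send the compressed bits after the $n$ frames, with a common-message code of rate close to $c$ and vanishing maximal error probability. For (b), use blocks of length $\lceil n\max\{L,b+H(J)+\e\}\rceil$. Each block contains $n$ fresh frames, while the link carries the compressed bits of the preceding block. One extra block is needed at the end. Let $n\to\infty$, then let the number of blocks grow, and finally let $\e\to0$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
\subsection{The Binary Channel}\label{subsec:bin}
For \eqref{eq:bin}, take $\mathbb G=\mathbb Z_2$ and the strategies described in Section \ref{sec:intro}. A frame contains no disagreement if $\mu=0$, and at most one if $\mu=1$. Let $J=1$ if $\mu=1$ and no disagreement occurs, and let $J=0$ otherwise. Then
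\[ f=Y_1\oplus\dots\oplus Y_L,\qquad g=Z_1\oplus\dots\oplus Z_L\oplus J \]
define a steering rule with $\Pr(J=1)=\frac12(1-2p)^L$. Lemma \ref{lem:scheme}(a) gives
\begin{equation}\label{eq:binrate}
R=\frac{c}{1+cL+h\big(\frac12(1-2p)^L\big)}.
\end{equation}
From now on we choose $\delta$ and $L$ as functions of $p$, so that
\begin{equation}\label{eq:param}
c=\frac{p}{\sqrt\lambda},\qquad L=\Big\lceil\frac{\lambda^{1/4}}p\Big\rceil,\qquad\text{where }\lambda=\ln\frac1p .
\end{equation}
Pinsker's inequality gives $2\delta^2\le c\ln2$. Thus $\delta=O(\sqrt p)$, and \eqref{eq:bin} is a valid channel for small $p$. As $p\to0$ we have $cL\to0$ and $pL\to\infty$. By \eqref{eq:binrate}, $R/c\to1$.

\subsection{The Modulo-Additive Channel}\label{subsec:mod}
In \eqref{eq:mod}, $X_0$ is a noiseless link, and we steer with $X_1$. The rule expands an integer in base two with the redundant digits $0,\dots,4$. As in digit-by-digit division \cite{Rob58}, the redundancy lets later digits compensate for an inexact earlier one.

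Take $\mathbb G=\mathbb Z_{2^L}$, represent $\mu$ in $\{0,\dots,2^L-1\}$, and put $r_0=2^L+\mu$ and $s_t=2^{L-t}$. For $t=1,\dots,L$, set
\[ X_{1t}=\lfloor r_{t-1}/s_t\rfloor-2,\qquad r_t=r_{t-1}-s_t(X_{1t}+N'_t). \]
The transmitter learns $N'_t$ from the feedback. We claim that $s_t\le r_t<3s_t$ for all $t$. This holds for $t=0$. If it holds at $t-1$, then $2s_t\le r_{t-1}<6s_t$. Hence $X_{1t}\in\{0,1,2,3\}$ and $2s_t\le r_{t-1}-s_tX_{1t}<3s_t$, which gives the claim at $t$. In particular, $r_L\in\{1,2\}$.

Let $Z'_t$ be the second component of $Z_t$, and define the carry $\omega_t\in\{0,1\}$ by the integer identity
\[ N_t+X_{1t}+N'_t=Z'_t+2^{14}\omega_t. \]
Since $r_0=r_L+\sum_ts_t(X_{1t}+N'_t)$, we obtain a steering rule from
\[ J=(r_L,\omega^L),\qquad f=-\sum_ts_tN_t,\qquad g=r_L+\sum_ts_t(Z'_t+2^{14}\omega_t), \]
with $f$ and $g$ reduced modulo $2^L$. A carry requires $N_t\ge2^{14}-4$, so $H(J)\le1+Lh(2^{-12})$. Also $h(2^{-12})\le2^{-12}(12+\log e)<0.0033$. By Lemma \ref{lem:scheme}(b) with $L\to\infty$, the sum capacity of \eqref{eq:mod} is at least
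\begin{equation}\label{eq:modrate}
\frac2{1+h(2^{-12})}>1.993 .
\end{equation}

\section{Proof of Theorems \ref{thm:half} and \ref{thm:add}}\label{sec:proof}
\subsection{Preliminaries}
For an arbitrary channel, let
\[ c_1=\max_{P_X}I(X;Y),\qquad c_2=\max_{P_X}I(X;Z),\qquad\Delta=\sup|I(F;Y)-I(F;Z)|, \]
where the supremum is over all Markov chains $F-X-(Y,Z)$. Conditioning on each value of $F'$ shows that
\begin{equation}\label{eq:swap}
|I(F;Y|F')-I(F;Z|F')|\le\Delta\quad\text{whenever }(F,F')-X-(Y,Z).
\end{equation}

\begin{defi}
A \emph{test} is a pair $(F,D)$, jointly distributed with $(X,Y,Z)$, such that $X$ is a function of $F$ and the law of $(Y,Z)$ given $F$ is $P_{YZ|X}$. The variable $D$ may depend on $(F,Y,Z)$ in any way. The \emph{gain} and \emph{cost} of the test are
\begin{align}
G&=I(F;ZD)-I(F;Y)-I(FZ;D|Y),\label{eq:G}\\
\kappa&=I(FZ;D|Y)+I(Y;D|FZ).\label{eq:kappa}
\end{align}
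\end{defi}
The chain rule gives two other forms of the gain:
\begin{align}
G&=I(F;ZD)-I(F;YD)-I(Z;D|FY)\label{eq:G2}\\
&=I(F;Z|Y)-I(Z;D|Y)-I(F;Y|ZD).\label{eq:G3}
\end{align}
For \eqref{eq:G3}, substitute $I(F;ZD)=I(F;Y)+I(F;Z|Y)+I(F;D|YZ)-I(F;Y|ZD)$ in \eqref{eq:G}.

\subsection{An Upper Bound on the Two Regions}
\begin{lem}\label{lem:reduce}
Let $\eta,\gamma\ge0$, and suppose that $G\le\eta\kappa+\gamma$ for every test of a given channel. Then every triple in $\RVP\cup\RSW$ satisfies
\begin{equation}\label{eq:reduce}
(1+\eta)R_\Sigma\le c_1+2\Delta+\gamma+\eta\,(c_1+c_2+\Delta).
\end{equation}
\end{lem}
\begin{IEEEproof}
Since \eqref{eq:reduce} is linear, it suffices to treat a triple that satisfies \eqref{eq:vp} or \eqref{eq:sw}. We find $(\Gamma,F,D)$ such that $(F,D)$ is a test given each value of $\Gamma$, and
\begin{equation}\label{eq:two}
R_\Sigma\le c_1+2\Delta+\bar G,\qquad R_\Sigma\le c_1+c_2+\Delta-\bar\kappa .
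\end{equation}
Here $\bar G$ and $\bar\kappa$ are the gain and cost averaged over $\Gamma$, so that $\bar G\le\eta\bar\kappa+\gamma$. Adding $\eta$ times the second inequality to the first then gives \eqref{eq:reduce}.

\emph{The V-P region}: Put
\begin{gather*}
O_1=(\td U,\td A,\td C,\td Y),\qquad O_2=(\td V,\td B,\td C,\td Z),\\
\Gamma=(\td U,\td A,\td B,\td C),\qquad F=(\td V,\td X),\qquad D=(C,Y).
\end{gather*}
Given $\Gamma$, the pair $(F,D)$ is a test for the channel use $(\td X,\td Y,\td Z)$. Definition \ref{def:vp} gives the Markov chains
\begin{equation}\label{eq:markov}
O_1O_2-ABC-UVXYZ,\qquad O_1O_2ABCUV-X-YZ,\qquad\td X-O_1O_2-D .
\end{equation}
The two blocks have the same law, so tildes may be added to or removed from any term that involves only one block. Note also that
\begin{equation}\label{eq:T}
\mc T=I(U;B|AC)+I(V;UA|BC).
\end{equation}

Expand both terms of $\Theta_1$ with $\td Y$ first. The term $I(AC;\td Y|\td U\td A\td C)$ cancels, leaving
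\[ \Theta_1=I(U;Y|AC)+I(\td UAC;Y|\td A\td C\td Y)-I(O_2;AC|O_1). \]
The first term is at most $I(U;B|AC)+I(U;Y|ABC)$. The second is at most
\[ I(O_1AC;Y)=I(ABC;Y)-I(O_2;Y|O_1AC)-I(B;Y|O_1O_2AC), \]
where the equality uses the first chain in \eqref{eq:markov}. Since $I(O_2;ACY|O_1)\ge I(O_2;D|O_1)$, we get
\begin{equation}\label{eq:th1}
\Theta_1\le I(U;B|AC)+I(UABC;Y)-I(O_2;D|O_1)-I(B;Y|O_1O_2AC).
\end{equation}
The same argument for receiver $2$, followed by \eqref{eq:swap}, gives
\begin{align}
\Theta_2&\le I(V;A|BC)+c_2-I(O_1;CZ|O_2)\nonumber\\
&\le I(V;UA|BC)+c_2+\Delta-I(O_1;D|O_2).\label{eq:th2}
\end{align}
In $\Theta_3$, the term $I(B;\td Z|C\td V\td B\td C)$ cancels, and
\begin{align}
\Theta_3&=I(\td V;CZ\td Z|\td B\td C)+I(B;Z|O_2C)-I(B;O_1A|O_2C)\nonumber\\
&\le I(V;UA|BC)+I(\td V;CZ\td Z|\Gamma)+I(B;Z|O_1O_2AC)\nonumber\\
&\le I(V;UA|BC)+I(F;\td ZD|\Gamma)+I(B;Y|O_1O_2AC)+2\Delta .\label{eq:th3}
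\end{align}
For the first inequality, adjoin $\td U\td A$ to $CZ\td Z$ in the first term and $O_1A$ to $Z$ in the second. For the next, apply \eqref{eq:swap} twice to replace $Z$ by $Y$, and then enlarge $\td V$ to $F$.

Substituting \eqref{eq:T}--\eqref{eq:th3} in \eqref{eq:vp} yields
\begin{align*}
R_\Sigma&\le I(\Gamma;\td Y)+I(F;\td ZD|\Gamma)-I(O_2;D|O_1)+2\Delta,\\
R_\Sigma&\le c_1+c_2+\Delta-I(O_2;D|O_1)-I(O_1;D|O_2).
\end{align*}
Now $I(\Gamma;\td Y)\le c_1-I(F;\td Y|\Gamma)$. By the third chain in \eqref{eq:markov} and the chain rule,
\begin{align*}
I(O_2;D|O_1)&=I(O_2\td X;D|O_1)\ge I(F\td Z;D|\Gamma\td Y),\\
I(O_1;D|O_2)&=I(O_1\td X;D|O_2)\ge I(\td Y;D|\Gamma F\td Z).
\end{align*}
This proves \eqref{eq:two}.

\emph{The S-W region}: Put $\Gamma=(U,W)$, $F=V$ and $D=V_0$. Given $\Gamma$, the input is a function of $F$. We have
\begin{align*}
\Theta_1'&\le I(UW;YV_0V_1)-I(UVWZ;V_0V_1|Y)\\
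&=I(UW;Y)-I(VZ;V_0V_1|UWY)\le I(UW;Y)-I(VZ;D|UWY),
\end{align*}
and the symmetric bound holds for $\Theta_2'$. Since $I(V;V_2|WV_0Z)\le I(UVWS;V_2|V_0Z)$, we also have $\Theta_3'\le I(V;ZD|W)$. Thus \eqref{eq:sw} implies
\begin{equation}\label{eq:relaxed}
\begin{split}
R_\Sigma&\le I(UW;Y)-I(VZ;D|UWY)+I(V;ZD|W)-I(U;V|W),\\
R_\Sigma&\le c_1+c_2-I(VZ;D|UWY)-I(UY;D|VWZ).
\end{split}
\end{equation}
These give \eqref{eq:two}, because
\begin{gather*}
I(UW;Y)\le c_1-I(F;Y|\Gamma),\qquad I(UY;D|VWZ)\ge I(Y;D|\Gamma FZ),\\
I(V;ZD|W)-I(U;V|W)\le I(F;ZD|\Gamma).
\end{gather*}
The lemma follows.
\end{IEEEproof}

\emph{\textbf{Remark}}: The lemma, and with it the upper bounds in both theorems, holds for any region whose constraints imply \eqref{eq:relaxed}. This covers the S-W region with a coded time-sharing variable, which can be absorbed into $W$. It also covers the two relaying regions of Wu and Wigger \cite[Theorems 1 and 2]{WW16}. There the receivers form compressed outputs $\hat Y$ and $\hat Z$, drawn independently given $(Y,W)$ and $(Z,W)$, respectively. With $D=(\hat Y,\hat Z)$, one has $I(UW;Y\hat Z)-I(\hat Z;WZ|Y)=I(UW;Y)-I(VZ;D|UWY)$, and symmetrically. Their first and last sum-rate constraints therefore imply \eqref{eq:relaxed}.

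\subsection{Two Bounds on the Gain}
The first bound applies when the outputs rarely disagree. Write $w_x(y,z)=\Pr(Z=z\mid X=x,Y=y)$.

\begin{lem}\label{lem:rare}
Let $\mc Y=\mc Z$, let $P_{Y|X}$ and $P_{Z|X}$ be strictly positive, and let $0<q\le\frac12$. Suppose that there are numbers $\nu(y,z)$, $y\ne z$, such that for all $x,y,z$,
\[ w_x(y,z)\le\nu(y,z)\ \ (y\ne z),\qquad\sum_{z'\ne y}\nu(y,z')\le q,\qquad\Pr(Y\ne z\mid X=x,Z=z)\le q . \]
Then every test satisfies $G\le\eta(q)\,(\kappa+c_1+2q)$, where
\[ \eta(q)=q+\frac1\Lambda+2\Lambda q^{1/4}+\frac{6\ln(1+\Lambda)}\Lambda,\qquad\Lambda=\ln\frac1q . \]
\end{lem}
\begin{IEEEproof} See Appendix \ref{app:rare}. \end{IEEEproof}

The second bound applies to every channel and is suited to products. Fix an input $x$ and an output $y$ with $P_{Y|X}(y|x)>0$. Starting from $Y_1=y$, run the walk
\[ Y_1\to Z_1\to Y_2\to\dots\to Y_\ell\to Z_\ell, \]
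alternating between the kernels $P_{Z|XY}$ and $P_{Y|XZ}$ with $X=x$ throughout. Let $w_x^{(\ell)}(y,\cdot)$ be the law of $Z_\ell$, and put
\[ \gamma_\ell=\max_y\ \log\sum_z\ \max_{x:\,P_{Y|X}(y|x)>0}w_x^{(\ell)}(y,z), \]
where $y$ ranges over the outputs that can occur.

\begin{lem}\label{lem:walk}
For every $\ell\ge1$, every test satisfies $G\le(\ell-1)\kappa+\gamma_\ell$.
\end{lem}
\begin{IEEEproof} See Appendix \ref{app:walk}. \end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:half}}
\emph{Part (a)}: Let $(R_0,R_1,R_2)\in\mc C$. By the cut-set bound \cite{EGK}, some $P_X$ satisfies
\[ R_0+R_1\le i_1\triangleq I(X;Y),\qquad R_0+R_2\le i_2\triangleq I(X;Z). \]
Assume $i_1\le i_2$; the other case is symmetric. Use $k$ i.i.d.\ inputs that ignore the feedback. Marton's region for the $k$-letter channel, scaled by $1/k$, then contains the origin, $(i_1,0,0)$, $(0,i_1,0)$ and $(0,0,i_2)$. The convex hull of these points contains $(R_0,R_1,0)$ and $(0,0,R_2)$, and hence their midpoint.

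\emph{Part (b)}: Choose the parameters as in \eqref{eq:param}. Section \ref{subsec:bin} proves the assertion about $\mc C$ for all small $p$. Fix $k$. We estimate the quantities in Lemmas \ref{lem:reduce} and \ref{lem:rare} for the $k$-letter channel as $p\to0$, with implied constants depending on $k$.

Given the strategy and the past, each $Y_t$ is the output of a binary symmetric channel. So the entropy of $Y^k$ given the strategy is at least $kh(\frac12-\delta)$. The same holds for $Z^k$, and therefore $c_1,c_2\le kc$. For the same reason, under any strategy each value of $Y^k$, and each value of $Z^k$, has probability in the interval
\begin{equation}\label{eq:flat}
\big[\,2^{-k}(1-2\delta)^k,\ 2^{-k}(1+2\delta)^k\,\big].
\end{equation}
A pair $(y^k,z^k)$ at Hamming distance $d$ has probability at most $(2p)^d(\frac12+\delta)^k$. Put $\rho=\big(\frac{1+2\delta}{1-2\delta}\big)^k$. Given the strategy, the conditional probability of either sequence given the other is then at most $\rho(2p)^d$. For small $p$, Lemma \ref{lem:rare} therefore applies with
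\[ \nu(y^k,z^k)=\rho\,(2p)^d,\qquad q=\rho\big((1+2p)^k-1\big)=(2k+o(1))\,p . \]

To bound $\Delta$, take any distribution on strategies. Let $\pi_0$ and $\pi_1$ be the laws of $Y^k$ and $Z^k$, and put $\pi_s=(1-s)\pi_0+s\pi_1$. Each $\pi_s$ takes values in \eqref{eq:flat}. Also $\|\pi_1-\pi_0\|_1\le2\Pr(Y^k\ne Z^k)\le2q$. Since $\pi_1-\pi_0$ sums to zero,
\[ |H(\pi_1)-H(\pi_0)|=\Big|\int_0^1\sum_u\big(\pi_1(u)-\pi_0(u)\big)\log\big(2^k\pi_s(u)\big)\,ds\Big|\le2qk\log\frac1{1-2\delta}. \]
Applying this once unconditionally and once given each value of $F$, we get
\[ \Delta\le4qk\log\frac1{1-2\delta}=O(p^{3/2}). \]

Now use Lemma \ref{lem:reduce} with $\eta=\eta(q)=O(\lambda^{-1}\ln\lambda)$ and $\gamma=\eta\,(kc+2q)$. Every triple in $\RVP^{(k)}\cup\RSW^{(k)}$ satisfies
\[ kR_\Sigma\le kc+2\Delta+\eta\,(3kc+2q+\Delta). \]
Since $p=c\sqrt\lambda$, this gives
\[ R_\Sigma\le c\,\Big(1+O\Big(\frac{\ln\lambda}{\sqrt\lambda}\Big)\Big). \]
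For small enough $p$, the right side is at most $(1+\e)c$ for each of $k=1,\dots,k_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:add}}
Coding separately on the $m$ copies gives the lower bound, by \eqref{eq:modrate}.

For the upper bound, note that in each copy a receiver sees $X_0$ together with an independent uniform symbol. The two marginal channels of the product are thus identical, with $c_1=c_2=m$ and $\Delta=0$.

Consider the walk of Lemma \ref{lem:walk} on one copy. The first output component stays fixed. A forward step adds $x_1$ and a fair bit to the second component. Since $N$ is uniform, a backward step subtracts $x_1$ and an independent fair bit. For $\ell=6$, the total displacement is therefore $x_1-5$ plus a Binomial$(11,\frac12)$ variable. Its possible values are distinct modulo $2^{14}$. The binomial mass function $\beta$ is unimodal, so
\[ 2^{\gamma_6}=\sum_j\max_{0\le x_1\le3}\beta(j-x_1)=1+3\max_j\beta(j)=1+\frac{3\cdot462}{2048}<1.677<2^{3/4}. \]
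On the product channel, $w_x^{(6)}$ is a product over the copies, and the maximum over $x$ factorizes. Hence $\gamma_6\le3m/4$ for that channel. Lemmas \ref{lem:walk} and \ref{lem:reduce}, with $\eta=5$, give
\[ 6R_\Sigma\le m+\tfrac34m+10m=\tfrac{47}4m . \]
Finally, $1.993-\frac{47}{24}>\frac1{30}$. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conc}
With noiseless feedback from both receivers, the V-P and S-W regions have the same worst-case guarantee as time sharing, and their worst-case additive loss grows as the logarithm of the input alphabet size. In both examples the missing rates are obtained by many rounds of feedback that control one check sum of the outputs.

Two questions remain. The factor two is approached here only as the capacity tends to zero, and we do not know the worst ratio for the regions regularized over product channels. Also, both examples have strongly dependent outputs. Our results do not determine the loss when the outputs are conditionally independent given the input, as in the AWGN broadcast channel with independent noises.

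\appendices
\section{Proof of Lemma \ref{lem:rare}}\label{app:rare}
In this appendix information is measured in nats. Put $\sigma=\kappa+c_1+q$. We prove $G\le\eta(q)\sigma$, which gives the lemma because $1/\ln2<2$.

Let $\Xi$ be the indicator of $\{Y\ne Z\}$, so that $\E\,\Xi\le q$. Put $\bar w(y,z)=\E[w_X(y,z)\mid Y=y]=\Pr(Z=z\mid Y=y)$. When arguments are omitted inside an expectation, functions are evaluated at $(X,Y,Z,D)$.

\subsection{Four informations that are at most $\sigma$}
We have $I(F;Z|Y)=\E\ln(w/\bar w)$. Given $Y=y$, the inequality $\ln u\le u-1$ bounds the contribution of $\{Z=y\}$ by
\[ \frac{\operatorname{Var}(w_X(y,y)\mid Y=y)}{\bar w(y,y)}\le\frac{q^2/4}{1-q}\le q^2, \]
since $w_X(y,y)\in[1-q,1]$. Hence
\begin{equation}\label{eq:diag}
I(F;Z|Y)\le q^2+\E\Big[\Xi\ln\frac w{\bar w}\Big].
\end{equation}
Given $Y=y$, each $z\ne y$ contributes at most $\bar w\ln(\nu/\bar w)\le\nu(y,z)/e$ to the last term. By \eqref{eq:G3}, it follows that $G\le q^2+q/e\le q$. From \eqref{eq:G} and \eqref{eq:kappa},
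\[ I(F;ZD)+I(Y;D|FZ)=G+I(F;Y)+\kappa\le\sigma . \]
The left side is at least $I(F;Z|D)$, and it is at least $I(FY;D|Z)\ge I(Y;D|Z)$. In addition, $I(Z;D|Y)\le\kappa$ and $I(F;Y|D)\le I(F;Y)+I(F;D|Y)\le c_1+\kappa$. Therefore
\begin{equation}\label{eq:four}
\max\big\{I(F;Y|D),\ I(F;Z|D),\ I(Z;D|Y),\ I(Y;D|Z)\big\}\le\sigma .
\end{equation}

\subsection{Cancellation of the main term}
For distributions $\pi,\pi'$ and a positive function $\phi$, we use the variational inequality
\begin{equation}\label{eq:var}
\KL(\pi\|\pi')\ge\E_\pi\ln\phi-\ln\E_{\pi'}\phi .
\end{equation}
For $y\ne z$ with $\nu(y,z)>0$, define
\begin{gather*}
t_x(y,z)=w_x(y,z)+\nu(y,z)/\Lambda,\qquad\bar t(y,z)=\bar w(y,z)+\nu(y,z)/\Lambda,\\
a_Y(y,z,d)=\E[t_X(y,z)\mid Y=y,D=d],\qquad a_Z(y,z,d)=\E[t_X(y,z)\mid Z=z,D=d].
\end{gather*}
No other pairs occur on $\{\Xi=1\}$.

For each $(y,z,d)$ of positive probability with $y\ne z$, apply \eqref{eq:var} to $\KL(P_{F|y,z,d}\|P_{F|z,d})$ with $\phi=t_X(y,z)$. Next, apply it to $\KL(P_{D|y,z}\|P_{D|y})$ with $\phi=a_Y(y,z,D)$, whose mean given $Y=y$ is $\bar t(y,z)$. For $y=z$, bound both divergences below by zero. Averaging gives
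\[ I(F;Y|ZD)\ge\E\Big[\Xi\ln\frac t{a_Z}\Big],\qquad I(Z;D|Y)\ge\E\Big[\Xi\ln\frac{a_Y}{\bar t}\Big]. \]
Combine these with \eqref{eq:G3} and \eqref{eq:diag}, and use $w\le t$:
\begin{equation}\label{eq:cancel}
G\le q^2+\E\Big[\Xi\ln\frac{\bar t}{\bar w}\Big]+\E\Big[\Xi\ln\frac{a_Z}{a_Y}\Big]\le q^2+\frac q\Lambda+\E\Big[\Xi\ln\frac{a_Z}{a_Y}\Big].
\end{equation}
The last step follows by summing $\bar w\ln(\bar t/\bar w)\le\nu/\Lambda$ over $z\ne y$.

\subsection{The remaining term}
Let $\tau_Y$ be the total variation distance between $P_{F|Y,D}$ and $P_{F|D}$, regarded as a function of $(Y,D)$. Define $\tau_Z$ in the same way. For fixed $(y,z)$, the variable $t_X(y,z)$ is a function of $F$ with values in $[\nu/\Lambda,\ \nu+\nu/\Lambda]$. Comparing $a_Y$ and $a_Z$ with its mean given $D$ shows that $|a_Z-a_Y|\le\nu\,(\tau_Y+\tau_Z)$. Hence, on $\{\Xi=1\}$,
\begin{equation}\label{eq:ratio}
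\ln\frac{a_Z}{a_Y}\le\min\big\{\Lambda(\tau_Y+\tau_Z),\ \ln(1+\Lambda)\big\}.
\end{equation}

Let $\mc E_Y=\{\Xi=1,\ \tau_Y>q^{1/4}\}$, and define $\mc E_Z$ likewise. Pinsker's inequality and \eqref{eq:four} give $2\E\tau_Y^2\le I(F;Y|D)\le\sigma$. Thus $\Pr(\tau_Y>q^{1/4})\le\sigma/(2\sqrt q)$.

Consider the law $P'=P_{YZ}P_{D|Y}$. It has the same $(Y,D)$-marginal as $P_{YZD}$, and $P'(\Xi=1\mid Y,D)\le q$. So $P'(\mc E_Y)\le\sigma\sqrt q/2$. Moreover, $\KL(P_{YZD}\|P')=I(Z;D|Y)\le\sigma$. Apply \eqref{eq:var} with $\phi=q^{-1/2}$ on $\mc E_Y$ and $\phi=1$ elsewhere:
\[ \frac\Lambda2\Pr(\mc E_Y)\le\sigma+\ln\big(1+q^{-1/2}P'(\mc E_Y)\big)\le\frac{3\sigma}2 . \]
Hence $\Pr(\mc E_Y)\le3\sigma/\Lambda$. The same argument with $P'=P_{YZ}P_{D|Z}$ gives $\Pr(\mc E_Z)\le3\sigma/\Lambda$. It uses the other two bounds in \eqref{eq:four} and the last hypothesis of the lemma.

Use the second bound in \eqref{eq:ratio} on $\mc E_Y\cup\mc E_Z$, and the first on the rest of $\{\Xi=1\}$. This yields
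\[ \E\Big[\Xi\ln\frac{a_Z}{a_Y}\Big]\le2\Lambda q^{1/4}\,q+\frac{6\ln(1+\Lambda)}\Lambda\,\sigma . \]
Substituting in \eqref{eq:cancel} and using $q\le\sigma$ gives $G\le\eta(q)\sigma$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:walk}}\label{app:walk}
We use a chain of conditionally independent copies, a device familiar from entropy sumset inequalities \cite{Tao10}. Draw $(F,D,Y_1)$ from $P_{FDY}$. Keeping $(F,D)$ fixed, generate $Z_1,Y_2,\dots,Y_\ell,Z_\ell$ by alternating between the kernels $P_{Z|FDY}$ and $P_{Y|FDZ}$. By induction, each tuple $(F,D,Y_j,Z_j)$ and each tuple $(F,D,Y_{j+1},Z_j)$ has the law of $(F,D,Y,Z)$.

Compare this path with the one that starts from the same $(F,D,Y_1)$ but uses the kernels $P_{Z|FY}=P_{Z|XY}$ and $P_{Y|FZ}=P_{Y|XZ}$. The endpoint of the second path has conditional law $w_X^{(\ell)}(Y_1,\cdot)$. By the chain rule, the relative entropy of the first path with respect to the second is
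\[ \theta=\ell\,I(Z;D|FY)+(\ell-1)\,I(Y;D|FZ). \]
Data processing gives
\[ \E\log\frac{P(Z_\ell\mid F,D,Y_1)}{w_X^{(\ell)}(Y_1,Z_\ell)}\le\theta . \]

For each $y$, let $\psi(\cdot|y)$ be the distribution proportional to $\max_xw_x^{(\ell)}(y,\cdot)$, with the maximum taken as in the definition of $\gamma_\ell$. Then $w_X^{(\ell)}(Y_1,Z_\ell)\le2^{\gamma_\ell}\psi(Z_\ell|Y_1)$, and so
\[ I(F;Z_\ell|DY_1)\le\E\log\frac{P(Z_\ell\mid F,D,Y_1)}{\psi(Z_\ell|Y_1)}\le\theta+\gamma_\ell . \]
It follows that
\[ I(F;ZD)=I(F;Z_\ell D)\le I(F;Y_1D)+I(F;Z_\ell|DY_1)\le I(F;YD)+\theta+\gamma_\ell . \]
By \eqref{eq:G2} and \eqref{eq:kappa},
\[ G\le(\ell-1)\big(I(Z;D|FY)+I(Y;D|FZ)\big)+\gamma_\ell\le(\ell-1)\kappa+\gamma_\ell . \]
This completes the proof. \hfill$\blacksquare$

\end{document}
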